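\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Ssafe}{\mathcal{S}_{\text{safe}}}

\begin{document}

\title{The Policy Gradient of a Probabilistic Constraint from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the probability that a reinforcement learning agent
stays in a safe set for an entire episode. Chen, Subramanian and Paternain
computed its policy gradient by a recursion over time. The shortest
derivation known to us instead differentiates the density of the trajectory
under the integral sign. We give a proof that does neither. The inequality
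$x\geq1+\log x$ bounds the probability of any event from below, and the
bounds for safety and for failure together determine the gradient. The only
regularity condition involves one step of the policy at a time. We show
separately that it is necessary and sufficient for every event of the
trajectory to have a differentiable probability.
\end{abstract}

\begin{IEEEkeywords}
reinforcement learning, probabilistic constraint, policy gradient,
likelihood ratio
\end{IEEEkeywords}

\section{Introduction}
\label{sec_intro}

Safety in reinforcement learning (RL) is commonly expressed as a bound on an
expected cumulative cost~\cite{altman}. When a single violation is already a
failure, it is more natural to constrain the probability that the episode
contains no violation. To optimize a policy under such a constraint, one
needs the gradient of this probability.

Chen, Subramanian and Paternain~\cite[Theorem~1]{chen} showed that the
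gradient is the expected sum of the policy scores, counted on safe episodes
only (see also~\cite{chen_journal}). Their proof derives a recursion for
gradients of conditional expectations, unrolls it in a second lemma, and
treats the last time step separately.

A shorter route is the likelihood ratio method~\cite{glynn,williams}, which
is applied to probabilistic constraints in~\cite{mestres,lu}. One writes the
density of the trajectory as a product, differentiates the product, bounds
its gradient by an integrable function uniformly over nearby parameters, and
exchanges gradient and integral. The analytic work lies in the last two
steps. For instance, \cite[Proposition~1]{mestres} assumes a uniformly
bounded score, which excludes the Gaussian policy used in~\cite{chen}.

Our proof keeps the first of these four steps and replaces the other three
by the inequality $x\geq1+\log x$. The lower bound that it gives is well
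known from expectation-maximization methods for policy
search~\cite{dayan,kober}. The closest work is that of Le
Roux~\cite[Lemmas~1--3]{leroux}, who checks by differentiation that the bound
is tangent to the sampled objective (see also~\cite{ghosh}). We argue in the
opposite direction. Applied to an event and to its complement, the bound
itself proves that the gradient exists and gives its value. Using total mass
to turn a one-sided estimate into a two-sided one is the idea of Scheff\'e's
lemma~\cite{scheffe}. Thus the formula and both ingredients are known, and our
contribution is the proof obtained by combining them.

Section~\ref{sec_problem} describes the setting and
Section~\ref{sec_gradient} contains the entire proof.
Section~\ref{sec_examples}, on which the proof does not depend, discusses the
regularity condition.

\section{Problem Formulation}
\label{sec_problem}

Consider a Markov Decision Process (MDP) with measurable state and action
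spaces $\mathcal S$ and $\mathcal A$, transition kernel $P(ds'\mid s,a)$ and
horizon $T\geq1$. The kernel is arbitrary and need not have a density. A
policy $\pi_\theta(a\mid s)$, $\theta\in\Real^d$, is a probability density
with respect to a $\sigma$-finite measure $da$, such as Lebesgue or counting
measure. It is measurable in $(s,a)$ and differentiable in $\theta$. It may
vanish, and its support may depend on $\theta$.

We condition throughout on the initial state $S_0$, and write $\Prob_\theta$
for the law of the trajectory $(S_0,A_0,\ldots,A_{T-1},S_T)$. By the
definition of an MDP, $d\Prob_\theta=p_\theta\,d\nu$, where
\begin{equation}\label{eqn_law}
p_\theta=\prod_{t=0}^{T-1}\pi_\theta(a_t| s_t),\quad
d\nu=\prod_{t=0}^{T-1}da_t\,P(ds_{t+1}| s_t,a_t).
\end{equation}
Given a measurable set $\Ssafe\subset\mathcal S$, the constraint studied
in~\cite{chen} is the following.

\begin{definition}
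We call $\pi_\theta$ $(1-\delta)$-safe when the event
$\bigcap_{t=0}^T\{S_t\in\Ssafe\}$ has $\Prob_\theta$-probability at least
$1-\delta$.
\end{definition}

Fix the parameter $\theta$ at which the gradient is wanted, and let $\E$
denote expectation under $\Prob_\theta$. Since $\pi_\theta(A_t\mid S_t)>0$
almost surely, for $0\leq t<T$ and $h\in\Real^d$ we may define
\begin{align}
Z_t&=\nabla_\theta\log\pi_\theta(A_t\mid S_t),\\
\varepsilon_t(h)&=\left(h^\top Z_t-
\log\frac{\pi_{\theta+h}(A_t\mid S_t)}{\pi_\theta(A_t\mid S_t)}\right)^{+},
\label{eqn_eps}
\end{align}
where $x^+=\max\{x,0\}$ and $\log0=-\infty$. Thus $Z_t$ is the score, and
$\varepsilon_t(h)$ is the amount by which the log-policy falls below its
tangent. Differentiability gives $\varepsilon_t(h)=o(\|h\|)$ almost surely.
We ask for the same on average, with large values truncated.

\begin{assumption}\label{ass}
For $0\leq t<T$, we have $\E\|Z_t\|<\infty$ and
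$\E\min\{\varepsilon_t(h),2\}=o(\|h\|)$ as $h\to0$.
\end{assumption}

This takes the place of the exchanges of gradient and integral that are made
without a stated hypothesis in~\cite{chen}. Section~\ref{sec_examples} shows
that the formula is false with no hypothesis, and that Assumption~\ref{ass}
is the weakest one under which it holds for all events.

\section{The Gradient of the Safety Probability}
\label{sec_gradient}

As in~\cite{chen}, let $G_1=\prod_{t=1}^T\one(S_t\in\Ssafe)$. The result to
be proved is the following.

\begin{theorem}[{\cite[Theorem~1]{chen}}]\label{thm}
Suppose that $S_0\in\Ssafe$ and that Assumption~\ref{ass} holds. Then the
safety probability is differentiable at $\theta$, and
\begin{align}\label{eqn_theorem}
&\nabla_\theta\Prob_\theta\left(\bigcap_{t=0}^T\{S_t\in\Ssafe\}\right)
\nonumber\\
&\qquad=\E\left[\sum_{t=0}^{T-1}G_1\nabla_\theta\log\pi_\theta(A_t\mid S_t)
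\right].
\end{align}
\end{theorem}

\begin{proof}
Put $Z=\sum_{t<T}Z_t$, $L_h=p_{\theta+h}/p_\theta$ and
\[
R_h=\sum_{t<T}\min\{\varepsilon_t(h),2\}+(h^\top Z-1)^+\geq0 .
\]
Assumption~\ref{ass} gives $\E R_h=o(\|h\|)$, because the last term has mean
at most $\|h\|\,\E(\|Z\|-1/\|h\|)^+$ and $Z$ is integrable. Moreover,
\begin{equation}\label{eqn_pointwise}
L_h\geq1+h^\top Z-R_h .
\end{equation}
Indeed, if every $\varepsilon_t(h)\leq2$, this follows from
$L_h\geq1+\log L_h$ and \eqref{eqn_eps}. Otherwise the right-hand side is at
most zero.

For any event $B$, discarding the trajectories with $p_\theta=0$ gives
$\Prob_{\theta+h}(B)\geq\E[\one_BL_h]$. Hence
\begin{equation}\label{eqn_key}
\Prob_{\theta+h}(B)-\Prob_\theta(B)-h^\top\E[\one_BZ]\geq-\E R_h .
\end{equation}
For the sure event this reads $h^\top\E Z\leq o(\|h\|)$, which forces
$\E Z=0$. Replacing $B$ by its complement therefore changes the sign of the
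left-hand side of \eqref{eqn_key}, so
\begin{equation}\label{eqn_twosided}
\left|\Prob_{\theta+h}(B)-\Prob_\theta(B)-h^\top\E[\one_BZ]\right|
\leq\E R_h .
\end{equation}
Thus $\nabla_\theta\Prob_\theta(B)=\E[\one_BZ]$. Since $S_0\in\Ssafe$, the
safety event has indicator $G_1$, and \eqref{eqn_theorem} follows.
\end{proof}

The truncation in $R_h$ serves only to admit heavy tails and moving supports.
In the common case where $\log\pi_\theta(a\mid s)$ has a $\beta$-Lipschitz
gradient in $\theta$, inequality \eqref{eqn_pointwise} can be replaced by
\[
L_h\geq1+\log L_h\geq1+h^\top Z-\tfrac12T\beta\|h\|^2 .
\]
For integrable scores the proof then uses no convergence theorem, and
\eqref{eqn_twosided} holds for every $h$ with the explicit error
$T\beta\|h\|^2/2$.

Note also that neither side of \eqref{eqn_theorem} changes if unsafe states
are made absorbing and the policy there is frozen at the current parameter.
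Assumption~\ref{ass} is therefore needed only up to the first exit from
$\Ssafe$.

\section{Examples and Sharpness}
\label{sec_examples}

\subsection{Standard policies}
Assumption~\ref{ass} always holds in a finite MDP, where the expectations are
finite sums. If the score is bounded by $M$ near $\theta$, as
in~\cite{mestres}, then $\varepsilon_t(h)\leq2M\|h\|$ and it holds by bounded
convergence.

For a Gaussian policy with mean $\Phi(s)\theta$ and fixed covariance
$\Sigma$,
\begin{align*}
Z_t&=\Phi(S_t)^\top\Sigma^{-1}(A_t-\Phi(S_t)\theta),\\
\varepsilon_t(h)&=\tfrac12\|\Sigma^{-1/2}\Phi(S_t)h\|^2 .
\end{align*}
The navigation task of~\cite{chen} has bounded radial basis features, so
$Z_t$ is integrable and $\varepsilon_t(h)=O(\|h\|^2)$ uniformly. More
generally, $\E\|\Phi(S_t)\|<\infty$ for $t<T$ suffices, by dominated
convergence and the bound $\min\{x^2/2,2\}\leq|x|$.

In this generality the integrable bound on the gradient that the usual proof
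requires need not exist. Take $T=2$,
$\pi_\theta(\cdot\mid s)=\mathcal N(\theta s,1)$, $\Ssafe=[0,\infty)$,
$S_0=0$ and $S_2=A_1$. Let $S_1>0$ be independent of $A_0$, with finite mean
and infinite variance. Theorem~\ref{thm} applies. However, with $\varphi$ the
standard normal density and $c,s>0$,
\[
\sup_{|\theta|\leq c}|\partial_\theta\pi_\theta(a\mid s)|\geq s\varphi(1)
\quad\text{for }1\leq a\leq1+cs,
\]
as one sees by taking $\theta=(a-1)/s$. The integral of
$\sup_{|\theta|\leq c}|\partial_\theta p_\theta|$ over the safe trajectories
is thus at least $c\varphi(1)\E S_1^2=\infty$.

\subsection{Some hypothesis is needed}
Take $T=1$, $\mathcal S=\mathcal A=[-1,1]\setminus\{0\}$, $\Ssafe=(0,1]$,
$S_0=1$ and $S_1=A_0$. Let $b$ be a smooth odd function with $|b|\leq1/4$
that is positive on $(1,2)$ and zero elsewhere on $[0,\infty)$. Then
\[
\pi_\theta(a\mid s)=\tfrac12+b(\theta/a)
\]
is a positive density, smooth in $\theta$. Its score at $\theta=0$ vanishes
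for every $a$, and so does the right-hand side of \eqref{eqn_theorem}. Yet
for $|\theta|\leq1$ the safety probability equals
\[
\frac12+\int_0^1b(\theta/a)\,da=\frac12+\theta\int_1^2\frac{b(x)}{x^2}\,dx,
\]
whose derivative is positive.

\subsection{The hypothesis is sharp}
The next statement is a routine fact in the spirit of the theory of
differentiable statistical models~\cite{lecam}. We include it to delimit the
scope of Theorem~\ref{thm}.

\begin{proposition}\label{prop}
Assumption~\ref{ass} holds if and only if the probability of every event of
the trajectory is differentiable at $\theta$.
\end{proposition}

\begin{proof}
The direct implication is \eqref{eqn_twosided}. For the converse we use the
theorems of Vitali--Hahn--Saks and Vitali~\cite[Chapter~4]{bogachev} in the
following form. If integrable random variables $X_n$ converge almost surely
to $X$, and $\E[\one_BX_n]$ has a finite limit for every event $B$, then $X$
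is integrable and $\E|X_n-X|\to0$.

Fix $1\leq k\leq T$. Let $L_h^{(k)}$ be the product of the first $k$ policy
ratios in $L_h$, and let $Z^{(k)}=\sum_{t<k}Z_t$. Take nonzero $h_n\to0$ with
$h_n/\|h_n\|\to v$. The variables $X_n=(L_{h_n}^{(k)}-1)/\|h_n\|$ are
integrable and tend almost surely to $v^\top Z^{(k)}$. We work on the
$\sigma$-algebra generated by $(S_t,A_t)_{t<k}$. For an event $B$ in it, let
$B'$ be the part of $B$ on which the first $k$ factors of $p_\theta$ are
positive. Then
\[
\E[\one_BX_n]=\frac{\Prob_{\theta+h_n}(B')-\Prob_\theta(B')}{\|h_n\|}
\]
converges by hypothesis. Hence $X_n\to v^\top Z^{(k)}$ in mean. The unit
vector $v$ is arbitrary, so every $Z^{(k)}$, and thus every $Z_t$, is
integrable. By compactness of the unit sphere,
\begin{equation}\label{eqn_L1}
\E\big|L_h^{(k)}-1-h^\top Z^{(k)}\big|=o(\|h\|).
\end{equation}

For $\ell\geq0$, $x\in\Real$ and $D=|\ell-1-x|$ we have
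\begin{equation}\label{eqn_log}
\min\{|\log\ell-x|,2\}\leq8D+32\min\{x^2,|x|\}.
\end{equation}
Indeed, if $D\leq1/4$ and $|x|\leq1/4$, then $|\log\ell-\log(1+x)|\leq2D$ and
$|\log(1+x)-x|\leq x^2$. Otherwise the right-hand side exceeds $2$. Let
$\Delta_k$ be the left-hand side of \eqref{eqn_log} at $\ell=L_h^{(k)}$ and
$x=h^\top Z^{(k)}$, and let $\Delta_0=0$. By \eqref{eqn_L1} and dominated
convergence, $\E\Delta_k=o(\|h\|)$. Finally,
$\min\{\varepsilon_t(h),2\}\leq\Delta_t+\Delta_{t+1}$. This is trivial if
either summand equals $2$, and is the triangle inequality otherwise.
\end{proof}

Every event $B$ becomes a safety event once the state records the history:
declare unsafe exactly the complete histories outside $B$.
Assumption~\ref{ass} is therefore equivalent to the validity of
\eqref{eqn_theorem} for all safe sets of this enlarged MDP. For one
particular safe set the identity can still hold without it, as it does for
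$\Ssafe=\mathcal S$ in the preceding example.

\section{Conclusions}
\label{sec_conclusions}

We have derived the gradient formula of~\cite{chen} by applying one lower
bound to the safety event and to its complement. The proof needs no recursion
over time and no conditional expectations. It shares the change of measure
with the likelihood ratio method, but it does not differentiate the density
of the trajectory, dominate its gradient, or pass a derivative through an
integral. It applies whenever all events have differentiable probabilities,
and for smooth log-policies it also bounds the linearization error by a
quantity linear in the horizon.

\end{document}
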